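# When Does a Small Information State Make a POMDP Tractable?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Approximate information states (AIS) justify representation learning in partially observable Markov decision processes (POMDPs): a compression of the history that predicts the reward and its own next value yields a near-optimal policy. We ask whether the mere existence of a small AIS lets one compute such a policy. For finite-horizon tabular POMDPs with a known model, we obtain three answers. First, planning remains PSPACE-hard when there is an exact information state with only 27 values per time step. Second, if an exact information state with N values can be updated recursively, an optimal policy can be computed in time polynomial in N and the model size. The algorithm uses the state-history critic of asymmetric actor-critic and never finds the representation. Third, an approximate recurrent information state also gives a polynomial-time algorithm, provided its values are separated by a margin that exceeds its error by about the square root of the number of hidden states, up to horizon and logarithmic factors. Unless NP = RP, the square root is optimal and the margin cannot be dropped. This last algorithm extends to learning from a simulator that can be reset to any state, when nonzero transition probabilities are bounded below.**

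## I. Introduction

### A. Motivation

Reinforcement learning (RL) agents for POMDPs usually compress their history before acting on it. The AIS framework of Subramanian et al. [1] says when this is safe. If the compression predicts the reward and its own next value, then a dynamic program on the compression is nearly optimal. Sinha and Mahajan [2] adapted the framework to asymmetric actor-critic, where the hidden state is available during training. Their definition requires, in addition, that the compression reproduce the belief. Their experiments suggest that representation learning matters less when the critic sees the state.

Both theories start from a given compression. An agent that must learn one knows at best that a good compression *exists*. Whether this helps is a computational question. With state information, every tabular POMDP can be learned from polynomially many episodes, given a planning oracle [3], but exact and approximate planning are PSPACE-hard [6], [7].

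Known ways around this obstacle use other assumptions. Planning is polynomial in the covering number of the reachable beliefs [8], quasi-polynomial for observable or decodable observation channels [9], [10], and exponential in the rank of the model [11]. With state information, learning takes polynomial time under a deterministic filter condition and quasi-polynomial time under observability [4]. The finite-time analysis of asymmetric actor-critic in [5] fixes the compression in advance.

In this paper, we determine what the existence of an AIS gives. The algorithm receives the POMDP but not the AIS. In the table, $N$ is the number of AIS values per time step, $\eta$ is the prediction error, $\kappa$ is the margin between values, $\mathsf S$ is the state space and $T$ is the horizon. Polynomial time means polynomial in $N$ and the input length, and NP-hardness is under randomized reductions.

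| AIS that is promised to exist | Planning | Result |
|---|---|---|
| Exact, $N=27$ | PSPACE-hard | Theorem 1 |
| Exact and recurrent | Polynomial, optimal | Theorem 2 |
| Recurrent, $\kappa\ge\tilde O(T^2\eta\sqrt{\lvert\mathsf S\rvert})$ | Polynomial, loss $4T^2\eta$ | Theorem 3 |
| Recurrent, $N=2$, $\kappa=1$, $\eta=7T/\sqrt{\lvert\mathsf S\rvert}$ | NP-hard | Theorem 4(a) |
| Recurrent, no margin, $\eta$ any fixed inverse polynomial | NP-hard | Theorem 4(b) |

The algorithms assume nothing about the beliefs or the observation channel, and the AIS need not predict observations. Theorem 2 also gives a computational counterpart to the suggestion in [2]: finding a smallest recurrent representation is NP-hard, but a dynamic program that uses the state can skip that step.

### B. Notation Used

Sets are written in sans serif and random variables in uppercase. Total variation distance is $d_{\mathrm{TV}}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. For a pseudometric $D$, the Wasserstein distance $\mathcal W_D(\mu,\nu)$ is the least value of $\mathbb E[D(Z,Z')]$ over couplings of $\mu$ and $\nu$. We write $\mathbf 1$ for the all-ones vector, $\otimes$ for the Kronecker product and $\mathbb F_q$ for the field with $q$ elements.

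## II. Background

### A. Background on POMDPs

A POMDP has finite state, observation and action spaces $\mathsf S,\mathsf Y,\mathsf A$, a horizon $T$, an initial law $P_0(s,y)$, kernels $P_t(s',y\mid s,a)$ and rewards $r_t(s,a)\in[0,1]$. All entries are rational and are listed in the input for each $t$. The time-homogeneous form used in [2] is recovered by putting the time and the observation into the state.

The history is $H_t=(Y_{1:t},A_{1:t-1})$. We consider only histories that have positive probability under their own actions. The belief at history $h$ is $b(h)$. The optimal value and action-value functions are $V^\star_t$ and $Q^\star_t$, and the optimal expected total reward is $J^\star$.

The asymmetric dynamic program of [2, Eqs. (12)–(13)] is

$$\tilde Q^\star_t(s,h,a)=r_t(s,a)+\sum_{s',y}P_t(s',y\mid s,a)\,V^\star_{t+1}(h,a,y),\tag{1}$$

$$Q^\star_t(h,a)=\sum_s b(s\mid h)\,\tilde Q^\star_t(s,h,a).\tag{2}$$

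Here $s$ lies in the support of $b(h)$, $V^\star_t=\max_aQ^\star_t$, and the sum in (1) is absent at $t=T$.

### B. Background on approximate information states

The following is the definition of [1], specialized to finite spaces and total variation.

**Definition 1:** An *AIS of size $N$ and error $\eta$* consists of sets $\mathsf Z_t$ with at most $N$ elements, compressions $Z_t=\sigma_t(H_t)\in\mathsf Z_t$, rewards $\hat r_t\in[0,1]$ and kernels $\hat P_t$. For every history $h$ and action $a$, with $z=\sigma_t(h)$, they satisfy:

(A1) **Reward prediction.** $\big|\mathbb E[r_t(S_t,a)\mid h]-\hat r_t(z,a)\big|\le\eta$.

(A2) **Self-prediction.** For $t<T$, $\;d_{\mathrm{TV}}\big(\mathbb P(Z_{t+1}\in\cdot\mid h,a),\hat P_t(\cdot\mid z,a)\big)\le\eta$.

An AIS with $\eta=0$ is an *information state*. A compression is *recurrent* if there are maps $\varphi_t:\mathsf Z_t\times\mathsf A\times\mathsf Y\to\mathsf Z_{t+1}$ with $\sigma_{t+1}(h,a,y)=\varphi_t(\sigma_t(h),a,y)$.

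We compare AIS values using a finite-horizon version of the bisimulation metric of [12].

**Definition 2:** Let

$$D_t(z,z')=\max_a\Big\{|\hat r_t(z,a)-\hat r_t(z',a)|+\mathcal W_{D_{t+1}}\big(\hat P_t(\cdot\mid z,a),\hat P_t(\cdot\mid z',a)\big)\Big\},$$

where the second term is absent at $t=T$. The AIS has *margin* $\kappa$ if $D_t(z,z')\ge\kappa$ for all $t$ and all $z\ne z'$.

In [2], the analogues of (A1) and (A2) are conditioned on the state, so a constant compression satisfies them. The restriction comes from their property (P3), that $Z_t$ approximately determines the belief. For total variation, (P3) bounds the covering number of the reachable beliefs by $N$, which is the tractable case of [8]. We study what happens without it, when the compression may discard everything irrelevant to the task.

## III. Planning with an exact information state

### A. A small information state is not enough

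**Theorem 1:** There is a polynomial-time map from quantified Boolean formulas to POMDPs with five actions and a single terminal reward in $\{0,1\}$ such that:

1) every resulting POMDP has an information state of size 27;
2) $J^\star\ge0.99$ if the formula is true, and $J^\star\le0.01$ if it is false.

The proof is in Appendix I.

The 27-state decision process in the construction is explicit, apart from one bit giving the truth of the formula. Thus the full difficulty of POMDP planning can lie in evaluating the compression.

The proof combines the interactive proof for PSPACE [13], [14], Barrington's theorem [15], a hidden choice of test as in [6], and random relabeling in the spirit of [16]. That constant width can suffice for PSPACE computations goes back to [17]. The additional requirement here is that (A2) hold exactly after *every* history, including those in which the agent has cheated.

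### B. Recurrent information states and the asymmetric dynamic program

If $\sigma$ is an information state, backward induction shows that $Q^\star_t(h,\cdot)$ depends on $h$ only through $\sigma_t(h)$. Our first algorithm needs only this property and recurrence.

**Theorem 2:** Suppose there is a recurrent compression $\sigma$, with at most $N$ values per time step, such that $Q^\star_t(h,\cdot)$ is a function of $\sigma_t(h)$. Then a deterministic algorithm that is given only the POMDP computes $J^\star$, and evaluates $Q^\star_t(h,\cdot)$ at any history, in time polynomial in $N$ and the input length. In particular, it implements an optimal policy.

The proof is in Appendix II.

A natural approach would be to compute a smallest recurrent information state and plan with it. This fails for the same reason that minimizing incompletely specified automata is hard [19].

**Proposition 1:** Computing the least size of a recurrent information state is NP-hard, even for $T=2$.

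*Proof:* Take a graph without isolated vertices and orient its edges. There is one action. Let $Y_1=S_1$ be a uniform vertex $v$. Let $Y_2=(e,\beta)$, where $e$ is a uniform edge at $v$ and $\beta$ is a uniform bit. Set $S_2=\beta$ if $v$ is the head of $e$, and $S_2=1-\beta$ otherwise. The only reward is $S_2$, at time 2.

By (A1), $Z_2$ determines $S_2$. Recurrence then forces $\sigma_1$ to separate adjacent vertices. Conversely, let $Z_1$ be the color of $v$ in a proper coloring and let $Z_2=S_2$. The color and $e$ determine $v$, so this compression is recurrent. Since $Z_2$ is uniform given $v$, it is an information state. The least size is therefore the chromatic number. ∎

The obstacle is that different histories permit different futures, so "agreeing on all common futures" is not transitive. Once the hidden state is attached to the history, the possible futures depend on that state alone, and there is a canonical minimal automaton with at most $N|\mathsf S|$ states per time step. The algorithm builds this automaton backward in time using (1)–(2). Its equivalence test is the linear-algebra test for probabilistic automata [18], applied to a tensor square.

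## IV. Planning with an approximate information state

### A. An algorithm for small errors

For rational $\eta\in(0,1]$, let $\Lambda=|\mathsf S|\log_2(3|\mathsf S|/\eta^2)$.

**Theorem 3:** Suppose there is a recurrent AIS of size $N$, error $\eta$ and margin

$$\kappa\ge4T^2\eta\sqrt\Lambda.\tag{3}$$

Then a deterministic algorithm that is given the POMDP and $\eta$ evaluates $\sigma$ at any queried histories, up to a consistent renaming of its values. It also implements a policy whose value is at least $J^\star-4T^2\eta$. Its time per query is polynomial in $N$ and the input length.

The proof is in Appendix III.

The algorithm labels a history by recursively labeling its successors. It skips the recursion when the belief is a linear combination, with small coefficients, of beliefs that share a label. This use of a leverage test to prune a recursion is adapted from Du et al. [20], who treat deterministic systems with given features. In our setting, $Q^\star$ need not be linear in the belief. Recurrence supplies the linear structure, separately for each label.

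### B. Necessity of the assumptions

**Theorem 4:** Fix any constant $k$. Unless NP = RP, neither of the following problems has a randomized polynomial-time algorithm.

(a) Distinguish $J^\star=1$ from $J^\star\le0.01$, for POMDPs with $|\mathsf S|\ge T^k$ that have a recurrent AIS of size 2, margin 1 and error $7T/\sqrt{|\mathsf S|}$.

(b) Given a POMDP and integers $N$ and $1/\varepsilon$ in unary, approximate $J^\star$ within $\varepsilon$, when there is a recurrent AIS of size $N$ and error $(|\mathsf S||\mathsf Y|TN/\varepsilon)^{-k}$.

The proof is in Appendix IV.

By part (a), the factor $\sqrt{|\mathsf S|}$ in (3) cannot be replaced by $|\mathsf S|^{1/2-c}$ for any $c>0$, even at the cost of a polynomial in $T$ and $N$. A similar square root governs the sample complexity of learning with misspecified features [21]. Here the model is known and the barrier is computational.

Part (b) shows that, without a margin, no inverse-polynomial error is small enough. Exactness is therefore essential in Theorem 2.

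## V. Reinforcement learning with state information

The lower bounds apply to learners that see the state, because the reductions can simulate any such access and can estimate the value of the returned policy. For example, suppose a polynomial-time learner returned, with probability $2/3$, an efficiently executable $1/2$-optimal policy for the POMDPs of Theorem 1. Then PSPACE would equal BPP. This holds for every choice of critic and auxiliary loss.

In the other direction, Theorem 3 tolerates estimation error.

**Corollary 1:** Suppose the rewards are known, and a simulator samples from $P_0$ and from $P_t(\cdot\mid s,a)$ at any chosen $(t,s,a)$. Suppose every nonzero entry of these laws is at least a known $p_{\min}$. If there is a recurrent AIS of size $N$, known error $\eta\in(0,1/2]$ and margin $8T^2\eta\sqrt\Lambda$, then

$$O\!\left(\frac{T^2}{p_{\min}\eta^2}\log\frac{2T|\mathsf S||\mathsf A||\mathsf Y|}{\zeta}\right)$$

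samples from each law suffice to find a $9T^2\eta$-optimal policy with probability $1-\zeta$. The time is polynomial in $N$, the model size and the number of samples.

*Proof:* By the multiplicative Chernoff bound, with probability $1-\zeta$ all empirical entries are within a factor $e^{\pm\eta/(4T)}$ of the true ones. Trajectory probabilities are then within $e^{\pm\eta/4}$, and probabilities conditional on a history are within $e^{\pm\eta/2}$. The same AIS therefore has error $2\eta$ in the empirical model, with the same margin. Theorem 3 gives an $8T^2\eta$-optimal policy for that model. The value of every policy differs between the two models by at most $T\eta/2$. ∎

State information is needed here. A combination lock has deterministic transitions and a recurrent information state of size 2 and margin 1. Learning it from observations and rewards takes exponentially many episodes in $T$ [24].

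## VI. Conclusions

Predicting the reward and one's own next value makes a representation sufficient for control. It does not make control tractable, even when the representation is exact and has constant size. Recurrence restores tractability in the exact case, through a dynamic program that uses the hidden state. With prediction errors, it does so when the margin exceeds the error by roughly $\sqrt{|\mathsf S|}$, and this exponent is optimal unless NP = RP.

Our algorithms are tabular, and Theorem 2 requires the exact model. We have not determined whether Corollary 1 holds without $p_{\min}$. The AIS in Theorem 4(b) does not predict observations, and we leave open whether that additional property removes the need for a margin.

## Appendix I: Proof of Theorem 1

### A. A game with history-independent statistics

Consider a prenex formula with a CNF matrix. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by fresh innermost existential variables, and join these and the original in a cycle of implications. Let $n$ be the resulting number of variables, and choose a prime $q\in[16n^2,32n^2]$.

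Let $f_k$ be the multilinear polynomial over $\mathbb F_q$ whose value at $x\in\{0,1\}^k$ is the truth value of the formula with its first $k$ variables fixed to $x$. For $k<n$, put

$$G_k(x)=f_{k+1}(x,0)\circ f_{k+1}(x,1),$$

where $u\circ v=uv$ if quantifier $k+1$ is universal, and $u\circ v=u+v-uv$ otherwise. Let $G_n$ be the product over clauses of $1-\prod_\ell(1-\ell)$, where $\ell$ runs over the literals of the clause. Each $G_k$ agrees with $f_k$ on $\{0,1\}^k$ and has degree at most 3 in each variable.

The game maintains a *claim*. In each round, the player picks a message $m\in\mathbb F_q^4$, and then a uniform coin in $\mathbb F_q^4$ is drawn. Together they determine the next claim. The *score* of $m$ is the probability that the next claim is true.

A *level-$k$ claim* has the form $\sum_{x\in\{0,1\}^k}w(x)G_k(x)=c$, where $w$ is an explicit product of affine functions of distinct variables. The first claim has level 0, with $w=c=1$. It is true exactly when the formula is. There are three kinds of round.

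1) **Summation rounds.** A level-$k$ claim is followed by $k$ such rounds. Before the $j$th, the claim is $p^*(0)+p^*(1)=c$, where
$$p^*(X)=\sum_{x_{j+1},\dots,x_k\in\{0,1\}}(wG_k)(\rho_1,\dots,\rho_{j-1},X,x_{j+1},\dots,x_k)$$
has degree at most 4. The message gives the nonconstant coefficients of a polynomial $p$ of degree at most 4. Its constant term is fixed by $p(0)+p(1)=c$. The coin supplies $\rho_j$, and the next claim is $p^*(\rho_j)=p(\rho_j)$.

   The score is the fraction of points at which $E=p-p^*$ vanishes. For uniform $m$, the polynomial $E$ is uniform subject to $E(0)+E(1)=e$, where $e=c-p^*(0)-p^*(1)$. Scaling $E$ shows that the score has the same law for every $e\ne0$.

2) **Splitting rounds.** After these rounds, if $k<n$, the claim is $w(\rho)G_k(\rho)=c$. Call a message admissible if it equals $(m_0,m_1,0,0)$ with $w(\rho)(m_0\circ m_1)=c$. The coin supplies $\lambda_0,\lambda_1$. After an admissible message, the next claim is
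$$\lambda_0f_{k+1}(\rho,0)+\lambda_1f_{k+1}(\rho,1)=\lambda_0m_0+\lambda_1m_1.$$
By multilinear interpolation, this is a level-$(k+1)$ claim with weight
$$\big(\lambda_0(1-x_{k+1})+\lambda_1x_{k+1}\big)\prod_{i\le k}\big(\rho_ix_i+(1-\rho_i)(1-x_i)\big).$$
After any other message, use the level-$(k+1)$ claim with $w=0$ and $c=\lambda_0$. If the current claim is true, exactly one message has score 1 and the others have score $1/q$. If it is false, all have score $1/q$.

3) **Gate rounds.** After the level-$n$ summation rounds, the claim can be decided in polynomial time from the messages and coins. Construct a Boolean circuit of fan-in two that does so, and add one round per gate. The correct message is $(v,0,0,0)$, where $v$ is the value of the gate. The claim is that the circuit accepts and all gate messages so far are correct. If it is true, exactly one message has score 1 and the others have score 0. If it is false, all have score 0.

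The game thus has the following properties.

(G1) Scores lie in $\{0,1/q,2/q,3/q,4/q,1\}$. The law of the score of a uniform message depends only on the round and on the truth of the current claim.

(G2) A true claim has a message of score 1.

(G3) If the first claim is false, then under any strategy the last is true with probability at most $2n^2\cdot4/q\le1/2$. This uses that there are at most $2n^2$ rounds of the first two kinds.

(G4) The last claim is a conjunction of local gate checks and a check of the output. It therefore has a circuit of logarithmic depth in the bits of the messages and coins.

### B. The POMDP

An episode consists of several *runs*. Each run has a play stage followed by an audit stage. The actions are $1,\dots,5$.

In the **play stage**, each round takes $K+1$ steps, and every observation is a fresh uniform element of $\mathbb F_q^4$. The first $K$ observations are offers and the last is the coin. The message is the first offer that the agent answers with action 1, or the $K$th offer if there is none.

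Selecting the message takes depth $O(\log K)$. By (G4), the last claim has a logarithmic-depth circuit in the bits of the observations and actions of this stage. Barrington's theorem [15] converts this circuit, in polynomial time, into a list of $L$ instructions. Instruction $j$ reads one bit and uses it to select a permutation $g_j$ of $\{1,\dots,5\}$. The product $g_L\cdots g_1$ is the identity if the last claim is true, and a 5-cycle otherwise.

At the start of each run, the system draws a hidden uniform index $I\in\{1,\dots,L\}$. During play, it stores the bit that instruction $I$ reads.

The **audit stage** has $L$ steps. At step $j$, the agent observes a fresh uniform permutation $\tau_j$ of $\{1,\dots,5\}$. Its action $a$ sets $c_j=\tau_j(a)$ for $j<L$, while $c_0=c_L=1$. Step $j$ is *consistent* if $c_j=g_j(c_{j-1})$. The system checks step $I$ only. If that step is consistent, the system is *idle* for the rest of the run. Otherwise it is *dead* for the rest of the episode. Both conditions are announced by special observations.

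After $10L$ runs, a final step pays 1 unless the system is dead. The state holds $I$, the stored bit, $c_{j-1}$ and the current observation, so the POMDP has polynomial size.

### C. The information state

Put $v_L=1$ and $v_{j-1}=g_j^{-1}(v_j)$. These are functions of the history, and $c_0=v_0$ exactly when the last claim is true. Define $Z_t$ as follows.

- At an offer, before the message has been selected, $Z_t$ is the truth of the claim together with the score of the offer.
- At later offers in the same round, $Z_t$ is the score of the selected message.
- At a coin, $Z_t$ is the truth of the new claim.
- At audit step $j$, $Z_t=\big(\tau_j^{-1}(g_j(c_{j-1})),\ \tau_j^{-1}(v_j)\big)$.
- Idle and dead are two further values, which override the above. A surviving agent is idle at the final step.

There are at most $25+2=27$ values at any time. The reward is a function of $Z_t$, so (A1) holds with $\eta=0$.

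During play, (A2) follows from (G1) and the definition of the score. Each run starts from the same claim, so (A2) also holds on entering a new run.

At audit step $j$, the two points $g_j(c_{j-1})$ and $v_j$ coincide exactly when $c_{j-1}=v_{j-1}$. Since $\tau_j$ is fresh, the pair $Z_t$ is uniform on the diagonal in that case, and uniform off the diagonal otherwise. For $j=1$, the case is determined by the truth of the last claim, which is the preceding value of $Z$.

Now let $Z_t=(u,v)$ at audit step $j$, and let the action be $a$. For $j=L$, the transition is as if $a=v$. The step is consistent exactly when $a=u$, and $c_j=v_j$ exactly when $a=v$. The history is equally likely under all $I\ge j$ and impossible under $I<j$. Hence the check occurs now with conditional probability $1/(L-j+1)$, and its outcome is determined by whether $a=u$. If it does not occur, the law of the next pair is determined by whether $a=v$. This proves (A2) with $\eta=0$.

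### D. The value

Suppose the formula is true. The agent accepts the first offer of score 1 in each round and sets $c_j=v_j$ in each audit. It survives unless some round has no such offer. By (G2), this has probability at most $10LR\,e^{-K/q^4}$, where $R$ is the number of rounds of the game. Since $L$ is polynomial in $K$ and the formula length, a polynomially bounded $K$ makes this at most $0.01$.

Suppose the formula is false. Fix a policy and the history before a run. Consider the transcript obtained by letting the audit continue for all $L$ steps. It is independent of $I$ and agrees with the actual transcript through step $I$. By (G3), its last claim is false with probability at least $1/2$. In that case some step is inconsistent, because a 5-cycle has no fixed point. Each run therefore kills the agent with probability at least $1/(2L)$, and

$$J^\star\le\big(1-1/(2L)\big)^{10L}\le e^{-5}<0.01.\qquad∎$$

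## Appendix II: Proof of Theorem 2

A *path* at time $t$ is a sequence $w=(s_1,y_1,a_1,\dots,s_t,y_t)$ whose product of transition probabilities $P(w)$ is positive. Write $h(w)$ for its history and $s(w)$ for its last state. A *move* from $s$ at time $t$ is a triple $(a,s',y)$ with $P_t(s',y\mid s,a)>0$. The sequences of moves that extend $w$ depend only on $t$ and $s(w)$.

For $\tau\in\{1,\dots,T+1\}$ and two paths at the same time, write $w\equiv_\tau w'$ if $s(w)=s(w')$ and

$$Q^\star(h(wv),\cdot)=Q^\star(h(w'v),\cdot)$$

for every sequence of moves $v$, possibly empty, that ends at a time in $\{\tau,\dots,T\}$.

This is an equivalence relation, and it is preserved by appending the same move to both paths. By recurrence and the hypothesis on $Q^\star$, the pair $(s(w),\sigma(h(w)))$ determines the class of $w$. Hence there are at most $N|\mathsf S|$ classes at each time, for every $\tau$.

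Let $\mathcal A_\tau$ be the deterministic automaton whose states are these classes and whose inputs are moves. Label each class at a time $t\ge\tau$ by its vector $Q^\star_t(h(w),\cdot)$. The classes of $\mathcal A_{T+1}$ correspond to the reachable states, so that automaton is known. We now construct $\mathcal A_\tau$ from $\mathcal A_{\tau+1}$. The two agree after time $\tau$.

*Step 1: the values at time $\tau$.* For a history $h$ at time $t\le\tau$, define a vector indexed by the time-$t$ classes $C$ of $\mathcal A_{\tau+1}$:

$$x(h)_C=\sum_{w\in C:\,h(w)=h}P(w).$$

Then $x(h,a,y)=M_t(a,y)\,x(h)$. The $(C',C)$ entry of $M_t(a,y)$ is $P_t(s(C'),y\mid s(C),a)$ if the move $(a,s(C'),y)$ leads from $C$ to $C'$, and is zero otherwise.

By (1), the asymmetric value $\tilde Q^\star_\tau(s(w),h(w),a)$ depends only on the class of $w$ in $\mathcal A_{\tau+1}$. It can be computed from the reward and the labels of the successors of that class. Collect these values in a vector $\alpha_a$. By (2),

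$$Q^\star_\tau(h,a)=\frac{\alpha_a^\top x(h)}{\mathbf 1^\top x(h)}.\tag{4}$$

*Step 2: testing equivalence.* Let $w\equiv_{\tau+1}w'$ be paths at time $t\le\tau$ that end in $s$. For a sequence of moves $v$ from $s$ to time $\tau$, let $M_v$ be the corresponding product of matrices. Both $wv$ and $w'v$ are paths, so their denominators in (4) are positive. Cross-multiplying, $w\equiv_\tau w'$ holds exactly when, for all such $v$ and all $a$,

$$(\alpha_a\otimes\mathbf 1-\mathbf 1\otimes\alpha_a)^\top(M_v\otimes M_v)\,\big(x(h(w))\otimes x(h(w'))\big)=0.\tag{5}$$

Let $U_t(s)$ be the span of the row vectors $(\alpha_a\otimes\mathbf 1-\mathbf 1\otimes\alpha_a)^\top(M_v\otimes M_v)$. It suffices to check (5) on a basis of this space, whose dimension is at most $(N|\mathsf S|)^2$.

The space $U_\tau(s)$ has $|\mathsf A|$ explicit generators. For $t<\tau$, the space $U_t(s)$ is generated by the vectors $u\,(M_t(a,y)\otimes M_t(a,y))$, where $(a,s',y)$ is a move from $s$ and $u$ belongs to a basis of $U_{t+1}(s')$. Gaussian elimination selects a basis from these generators. A backward sweep thus gives a polynomial-time test for $\equiv_\tau$.

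*Step 3: building the automaton.* Partition the paths at time 1 using this test, and keep one representative per class. Extend each representative by every move, partition again, and continue to time $\tau$. Since appending a move preserves equivalence, this finds all classes and transitions. Label the time-$\tau$ classes using (4). Their outgoing transitions are inherited from the classes of $\mathcal A_{\tau+1}$ that contain them.

All numbers have polynomial length. Indeed, let $\Delta$ be a common denominator of the input entries and let $P(h)=\sum_{h(w)=h}P(w)$. A deterministic optimal policy exists, so $\Delta^{T}P(h)$ and $\Delta^{T+1}P(h)Q^\star(h,a)$ are integers. This bounds the length of the labels uniformly in $\tau$. Each retained basis vector is an initial generator multiplied by at most $T$ explicit matrices.

After $T$ iterations we have $\mathcal A_1$. Given a history $h$, a graph search over states finds a path $w$ with $h(w)=h$. Running $\mathcal A_1$ on $w$ returns $Q^\star(h,\cdot)$. Averaging $\max_aQ^\star_1(Y_1,a)$ gives $J^\star$. ∎

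## Appendix III: Proof of Theorem 3

### A. Linear combinations of beliefs

**Lemma 1:** Let $h,h_1,\dots,h_m$ be histories at time $t$ with $\sigma_t(h_i)=z$ for all $i$. If $b(h)=\sum_ic_i\,b(h_i)+e$, then

$$D_t(\sigma_t(h),z)\le T^2\big(\eta+\eta\|c\|_1+\|e\|_1\big).$$

*Proof:* For $v\in\mathbb R^{\mathsf S}$, let $v_{a,y}(s')=\sum_sv(s)P_t(s',y\mid s,a)$. Define the cumulative error of running the AIS from $z$ on $v$ by

$$\begin{aligned}\Gamma_t(v,z)=\max_a\Big\{&\Big|\sum_sv(s)\big(r_t(s,a)-\hat r_t(z,a)\big)\Big|\\&+\frac{T-t}{2}\sum_{z'}\Big|\sum_{y:\,\varphi_t(z,a,y)=z'}\mathbf 1^\top v_{a,y}-\hat P_t(z'\mid z,a)\,\mathbf 1^\top v\Big|\\&+\sum_y\Gamma_{t+1}\big(v_{a,y},\varphi_t(z,a,y)\big)\Big\},\end{aligned}$$

with only the first term at $t=T$. By backward induction, $\Gamma_t(\cdot,z)$ is a seminorm.

When $v=b(h)$, each nonzero $v_{a,y}$ equals $\mathbb P(y\mid h,a)\,b(h,a,y)$. So (A1), (A2) and recurrence give

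$$\Gamma_t(b(h),\sigma_t(h))\le\eta\sum_{\tau=t}^T(1+T-\tau)\le T^2\eta.\tag{6}$$

The same induction, with 1 in place of $\eta$, applies to any probability vector and any $z$. Hence $\Gamma_t(v,z)\le T^2\|v\|_1$ for all $v$.

Next, for every probability vector $b$ and all $z,z'$, we claim that

$$D_t(z,z')\le\Gamma_t(b,z)+\Gamma_t(b,z').\tag{7}$$

Fix $a$. The difference $|\hat r_t(z,a)-\hat r_t(z',a)|$ is at most the sum of the first terms in the two definitions, which settles $t=T$. For $t<T$, let $Y$ have law $\mathbf 1^\top b_{a,y}$. Let $\mu$ and $\mu'$ be the laws of $\varphi_t(z,a,Y)$ and $\varphi_t(z',a,Y)$, and write $\nu=\hat P_t(\cdot\mid z,a)$ and $\nu'=\hat P_t(\cdot\mid z',a)$. Then

$$\mathcal W_{D_{t+1}}(\nu,\nu')\overset{(a)}\le(T-t)\big[d_{\mathrm{TV}}(\nu,\mu)+d_{\mathrm{TV}}(\nu',\mu')\big]+\mathcal W_{D_{t+1}}(\mu,\mu'),$$

$$\mathcal W_{D_{t+1}}(\mu,\mu')\overset{(b)}\le\sum_y\big[\Gamma_{t+1}(b_{a,y},\varphi_t(z,a,y))+\Gamma_{t+1}(b_{a,y},\varphi_t(z',a,y))\big].$$

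Here (a) uses the triangle inequality and $D_{t+1}\le T-t$. Step (b) couples $\mu$ and $\mu'$ through $Y$, and uses the induction hypothesis and homogeneity. This proves (7).

Finally, apply (7) to $b(h)$ and the pair $(\sigma_t(h),z)$. The first term is at most $T^2\eta$ by (6). The second is at most $T^2(\eta\|c\|_1+\|e\|_1)$ by the seminorm property. ∎

### B. The algorithm

For each time, keep a collection of lists of histories, initially empty. Let $\lambda=\eta^2/|\mathsf S|$. A list $h_1,\dots,h_m$ *covers* $h$ if

$$b(h)^\top\Big(\lambda I+\sum_ib(h_i)b(h_i)^\top\Big)^{-1}b(h)\le1.$$

The procedure $\mathrm{Label}(h)$ works with the lists at the time of $h$.

1) If some list covers $h$, return its index.
2) Otherwise, call Label on every one-step extension of $h$. Form the *signature* of $h$. For each action, it records the expected reward and, if $t<T$, the law of the next label.
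3) Compare this signature with that of the first member of each list. If, for some list, all rewards and all laws (in total variation) agree within $2\eta$, append $h$ to it. Otherwise, open a new list containing $h$. Return the index.

*Lists are short.* Each insertion at least doubles $\det(I+\lambda^{-1}\sum_ib(h_i)b(h_i)^\top)$. For the first member, this holds because $\|b(h)\|_2^2\ge1/|\mathsf S|\ge\lambda$. For later members, it holds because the list did not cover them, and recursive calls change only lists at later times. Bounding the determinant by its trace gives $2^m\le(1+m/\eta^2)^{|\mathsf S|}$. With $x=m/|\mathsf S|$, this implies

$$2^x\le2|\mathsf S|x/\eta^2\le3|\mathsf S|\,2^{x/2}/\eta^2,$$

so $m\le2\Lambda$.

*Labels are correct.* We show, by induction over completed calls, that $\sigma$ is constant on each list, that different lists at one time have different values, and that each call returns the list with the correct value.

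Suppose a list with value $z$ covers $h$. Let $B=[\,b(h_1)\cdots b(h_m)\ \ \sqrt\lambda I\,]$. The least-norm solution of $Bu=b(h)$ has $\|u\|_2\le1$. It gives a representation as in Lemma 1 with $\|c\|_1\le\sqrt m$ and $\|e\|_1\le\sqrt{\lambda|\mathsf S|}=\eta$. Since $\Lambda>1$,

$$D_t(\sigma_t(h),z)\le T^2\eta\,(2+\sqrt{2\Lambda})<\kappa.$$

Hence $\sigma_t(h)=z$.

In step 3, the labels of the successors are correct by induction. Histories with the same value of $\sigma_t$ therefore have signatures within $2\eta$. Conversely, if two signatures are within $2\eta$, the corresponding $\hat r_t$ and $\hat P_t$ are within $4\eta$. Then $D_t\le4T\eta<\kappa$, so the values coincide. This completes the induction.

There are thus at most $N$ lists per time. Step 2 is executed at most $2TN\Lambda$ times over all queries, and each execution makes at most $|\mathsf A||\mathsf Y|$ calls. All beliefs are rationals of polynomial length, so the running time is polynomial.

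### C. The policy

Call Label on every history at time 1, and call the values that now have a list *discovered*. For each discovered value, replace $(\hat r,\hat P)$ by the signature of the first member of its list. The result is an AIS of error $2\eta$. Started from the law of $Z_1$, its decision process never leaves the discovered values, so it can be solved by dynamic programming.

During execution, call Label on the current history. Play the computed action if its value is among those discovered above, and a fixed action otherwise. This policy is a function of $Z_t$ and is optimal for the small process from its initial law.

As in [1, Theorem 9], each time step $t$ adds at most $2\eta(1+T-t)$ to the difference between true and approximate values. The total is at most $2T^2\eta$, both for the optimal values and for the values of this policy. Its loss is therefore at most $4T^2\eta$. ∎

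## Appendix IV: Proof of Theorem 4

### A. A streaming test

By [22], NP = RP if uniquely satisfiable formulas can be distinguished from unsatisfiable ones in randomized polynomial time. Adding a variable for each gate preserves the number of solutions, so we may assume a CNF with one to three variables per clause.

We turn it into an exact cover problem. The universe $\mathsf U$ consists of the variables $v$, the clauses $C$, and the pairs $(v,C)$ with $v$ occurring in $C$. For each variable, include the sets $\{v\}$ and $\{v\}\cup\{(v,C):v\in C\}$. For each clause and each assignment $\alpha$ of its variables that satisfies it, include $\{C\}\cup\{(v,C):\alpha(v)=0\}$. Exact covers correspond bijectively to satisfying assignments. Call the sets $E_1,\dots,E_m$. Both $|\mathsf U|$ and $\sum_i|E_i|$ are at most $7m$.

Call $x\in\{0,1\}^m$ *right* if it selects an exact cover, and *wrong* otherwise. At most one $x$ is right.

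Let $q>7m$ be prime and embed $\mathsf U$ in $\mathbb F_q$. The following test is the multiset fingerprint of [23]. Draw $\theta\in\mathbb F_q$ uniformly and set a register to 1. On reading $x_i=1$, multiply the register by $\prod_{u\in E_i}(\theta-u)$. The test passes if the register ends at $\prod_{u\in\mathsf U}(\theta-u)$. It uses $q^2$ states. A right string always passes. For a wrong string, the two polynomials in $\theta$ are distinct, so it passes with probability at most $7m/q$.

### B. Part (a)

Let $T=m+1$, and choose a polynomially bounded prime $q\ge\max\{700m,T^k\}$. The hidden state runs the test on the first $m$ binary actions. Observations are constant, and the final reward is 1 if the test passes. Then $|\mathsf S|=q^2$. Moreover, $J^\star=1$ if a right string exists, and $J^\star\le0.01$ otherwise.

If a right string exists, let $Z_t$ indicate whether the actions so far agree with it, and let $\hat r_T(z,a)=z$. This compression is recurrent, satisfies (A2) exactly, and has $D_t(0,1)=1$. Its reward error is at most $7m/q\le7T/\sqrt{|\mathsf S|}$. If there is no right string, the constant compression with $\hat r=0$ satisfies the same error bound, and the margin condition is vacuous.

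### C. Part (b)

In part (a), the error comes from the unpredictable probability that a wrong string passes. We now reveal enough about the tests to make the reward predictable, while keeping the law of $Z_T$ independent of that probability.

Fix an integer $d\ge\max\{3,16k\}$ and assume that $m$ is large. Let $B=2m+1$. Choose primes $q\in[21m,42m]$ and $p\in(Bm,2Bm]$, and put

$$M=2p^{2d},\qquad F(u)=\sin\frac{\pi(2u+p)}{M},\qquad\delta=\frac{2\pi p^2}{M}\le M^{-1/2}.$$

*The POMDP.* During the first $Bm$ steps, observations are constant and the agent enters $B$ blocks of $m$ bits. The hidden state tests each block with a fresh $\theta$ and counts the number $c$ of failed tests. Each wrong block passes with probability at most $1/3$.

Independently, the state draws $d$ independent uniform coordinates in $\{1,\dots,m\}$. For the $l$th of them, it counts the number $n_l$ of blocks with a 1 in that coordinate. Let $X_l=m\min\{n_l,B-n_l\}\le p$. Given the actions, the $X_l$ are independent and identically distributed.

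If at most $m$ blocks are wrong, the majority in every coordinate agrees with the right string. In that case $\mathbb E[X_l]$ equals the total Hamming distance $\ell$ of the blocks from the right string. Note that $0\le\ell<p$, and that $\ell=0$ only if all blocks are right.

At time $T=Bm+1$, the agent observes $(f,u,\beta)$. The flag $f$ is 0 if $1\le c\le m$, and is 1 otherwise. Independently of everything else, $u$ is a uniform multiple of $p$ in $\mathbb Z_M$ and $\beta$ is uniform in $\{0,\dots,p-1\}$. The agent chooses $a\in\{-1,1\}$ and receives its only reward, $\frac12+\frac a4G$, where

$$G=\begin{cases}\displaystyle\sum_{j=0}^d\frac{F^{(j)}(u)\,\beta^j}{j!}X_1\cdots X_j,&c=0,\\[2mm]F(u+\beta),&c\ge1.\end{cases}$$

Since $|F^{(j)}|\le(2\pi/M)^j$, we have $|G|\le e^\delta<2$. The reward thus lies in $[0,1]$, and we replace it by a rational in $[0,1]$ within $M^{-d}$. The POMDP has polynomial size, with $|\mathsf S|\le2M^2$, $|\mathsf Y|\le2M$ and $T\le M$.

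*The AIS.* For $t<T$, let $Z_t$ record the number of completed wrong blocks, whether the current block has deviated from the right string, and the total number of deviations. If there is no right string, let $Z_t$ be constant. At the last step, define, modulo $M$,

$$Z_T=\begin{cases}u+\beta\ell,&\text{if }f=1\text{ and at most }m\text{ blocks are wrong},\\u+\beta,&\text{otherwise},\end{cases}$$

and let $\hat r_T(z,a)=\frac12+\frac a4F(z)$. This compression is recurrent and has size $N=M$.

All transitions before the last are deterministic. If every block is right, then $f=1$ and $\ell=0$, so $Z_T$ is uniform on the multiples of $p$. Otherwise, $Z_T$ is uniform on $\mathbb Z_M$ given either value of $f$. This is because $(u,\beta)\mapsto u+\beta\ell'$ is a bijection onto $\mathbb Z_M$ whenever $p\nmid\ell'$. Hence (A2) holds exactly.

For (A1), there are three cases.

1) If $f=0$, then $G=F(Z_T)$.
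2) If $f=1$ and at most $m$ blocks are wrong, then $c=0$. The $X_l$ are independent of the observation. So the conditional mean of $G$ is the degree-$d$ Taylor approximation to $F(u+\beta\ell)=F(Z_T)$, with error at most $\delta^{d+1}$.
3) If $f=1$ and $j>m$ blocks are wrong, then $\mathbb P(c=0)\le3^{-j}$ and $\mathbb P(f=1)\ge\mathbb P(c=j)\ge(2/3)^j$. So $c=0$ has conditional probability at most $2^{-m}$, and the conditional mean of $G$ is within $3\cdot2^{-m}$ of $F(Z_T)$.

Including the rounding, the AIS has error at most $\eta=M^{-d/2}$.

*The value.* For even $n$, the mean of $|\sin|$ over the $n$ odd multiples of $\pi/n$ in one period is $\mu_n=2/(n\sin(\pi/n))$. Since $p$ is odd, $\mathbb E|F(Z_T)|$ equals $\mu_{M/p}$ when all blocks are right, and $\mu_M$ otherwise. Using $1+x^2/6\le x/\sin x\le1+x^2/3$ on $(0,1]$,

$$\mu_{M/p}-\mu_M\ge\frac{\pi(p^2-2)}{3M^2}\ge\frac{24}{M^2}.$$

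Thus $J^\star$ is within $\eta$ of $\frac12+\frac14\mu_{M/p}$ if a right string exists, and within $\eta$ of $\frac12+\frac14\mu_M$ otherwise. These two numbers differ by at least $6/M^2$, so an approximation within $\varepsilon=M^{-2}$ decides which case holds.

Finally, $|\mathsf S||\mathsf Y|TN/\varepsilon\le M^8$ and $\eta\le M^{-8k}$, so the instance satisfies the promise. ∎
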